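# Minimal entropy production due to the distance between a signal and its observer in multipartite processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal that flips at rate $\gamma$ is tracked, with fixed accuracy, by an observer separated from it by $n$ relays. Each subsystem jumps at total rate at most $\Lambda$ and may have any finite state space. The minimal steady-state entropy production rate is shown to exceed the learning-rate bound by an amount of order $\gamma u$ when $u=n\sqrt{\gamma/\Lambda}$ is small. For large $u$ the excess is of order $\gamma u^2$, up to logarithms. The lower bound allows arbitrary feedback among the relays, yet it is matched by strictly one-way chains. For small $u$ the relays of these chains release no heat and are statistically independent of the signal they transmit.

***Introduction.—*** Many systems that respond to a signal have no direct contact with it. A receptor is read by a messenger, which is read by a second messenger, and so on. In stochastic thermodynamics such a system is modeled as a multipartite process [1,2], in which the rate matrix of each subsystem involves only some of the others.

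Wolpert [1] showed that these restrictions force entropy production (EP). His bounds are organized by *communities*, sets of subsystems that evolve autonomously, and each nested pair of communities contributes a non-negative term. His main example has a subsystem that sees a signal only through an intermediary. For a longer chain his decomposition has one term per link, but it does not say how large the terms must be. This suggests a question: how does the least EP needed to track a signal depend on the number of links between signal and observer?

For an observer treated as a single device, the EP rate is at least the learning rate [3,4]. Related results connect EP to mutual information [5], channel capacity [6,7] and lag error [8], and there are speed limits for multipartite processes [9]. None of these is a bound in terms of the number of links. Length has been studied in specific models, such as biochemical cascades [10], traveling waves [11] and a wire along which a message diffuses [12]. The closest work is by Bryant and Machta [13]. For several linear media they find a cost per bit that is quadratic in distance up to a characteristic length and exponential beyond it. Their analysis concerns particular media and weak signals, and it leaves relays aside.

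This paper optimizes over all finite-state mechanisms. It gives a lower bound that grows with the number of links, and one-way chains that match it. The main ingredient of the chains is an exact one-way realization of a diffusion that runs in both directions.

***Layered processes and cascades.—*** The subsystems are labeled $0,1,\dots,n+1$, with $n\ge1$, and have finite state spaces. Only one of them jumps at a time. Subsystem $k$ has time-independent rates $K_k(x\to x')$, where $x'$ differs from $x$ only in coordinate $k$. Its **leaders** $r(k)$ are the coordinates on which these rates may depend.

Subsystem $0$ is the **signal**. It takes the values $\pm1$ and flips at rate $\gamma$, regardless of the other subsystems. Subsystems $1,\dots,n$ are the **relays**. Subsystem $n+1$ is the **observer**, and its **output** is a function $Y=\pm1$ of its state. The only resource constraint is

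$$\sum_{x'\ne x}K_k(x\to x')\le\Lambda\qquad\text{for all $x$ and all $k\ge1$.}$$

The process is **layered** if $r(k)\subseteq\{k-1,k,\dots,n+1\}$ for all $k\geq1$. It is a **cascade** if $r(k)=\{k-1,k\}$. In a cascade every set $\omega_k=\{0,\dots,k\}$ is a community. Any dependency graph becomes layered when subsystems are grouped by their directed distance from the signal, with everything at distance $n+1$ or more placed in the last group. In that case $\Lambda$ bounds the total jump rate of a group.

Let $p$ be a stationary distribution, and write $\langle\cdot\rangle$ for averages under $p$. The **accuracy** is $\langle x_0Y\rangle$. For a pair of states that differ only in coordinate $k$, let $a=p_xK_k(x\to x')$ and $a'=p_{x'}K_k(x'\to x)$. The EP rate is

$$\sigma=\sum_{k=0}^{n+1}\sigma_k,\qquad \sigma_k=\sum_{\{x,x'\}}(a-a')\ln\frac a{a'}\ \ge0 .\tag{1}$$

In the language of [1], $\sigma_k$ is the EP rate under the counterfactual rate matrix in which only subsystem $k$ moves. By stationarity, $\sigma$ is also the sum over $k$ of the **entropy flow** (EF) rates

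$$\sum_{x\neq x'} p_xK_k(x\to x')\ln\frac{K_k(x\to x')}{K_k(x'\to x)},$$

which measure the heat released by each subsystem.

Fix a required accuracy $m\in(0,1)$, and define

$$\ell(m)=m\ln\frac{1+m}{1-m},\qquad u=n\sqrt{\gamma/\Lambda}.\tag{2}$$

The term $\sigma_0$ is the learning rate, and it is at least $\gamma\ell(m)$. Without relays this value is easy to approach. A two-state observer redrawn at rate $\Lambda$ with mean $\mu x_0$ has accuracy $m=\mu/(1+2\gamma/\Lambda)$ and EP rate $2\gamma m\operatorname{artanh}\mu=\gamma\ell(m)+O(\gamma^2/\Lambda)$.

***EP bounds from the number of relays.—*** Suppose $\Lambda\ge n\gamma$. Appendix A shows that every stationary layered process with accuracy at least $m$ obeys

$$\frac\sigma\gamma\ \ge\ \ell(m)+\max\Big\{m^2u,\ \tfrac13m^4u^2\Big\}.\tag{3}$$

Conversely, if $10u<1-m$, there is an irreducible cascade with accuracy at least $m$ and

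$$\frac\sigma\gamma\ \le\ \ell\Big(\frac m{1-10u}\Big),\tag{4}$$

in which every relay has zero EF (Appendix C). Longer chains are treated in Appendix D by inserting repeaters.

Let $\sigma^*$ be the infimum of $\sigma$ at accuracy at least $m$, taken either over layered processes or over cascades. Together these results give a constant $C$, depending only on $m$, such that

$$\frac{u+u^2}{C}\ \le\ \frac{\sigma^*}\gamma-\ell(m)\ \le\ C\,(u+u^2)\ln^3(2+u)\tag{5}$$

whenever $\Lambda\ge Cn\gamma\ln^2(2+u)$.

Eq. (5) is the central result. For bounded $u$ it determines the cost of distance up to a constant factor, uniformly in $n$ and $\Lambda$. Its range is nearly the whole range in which tracking is possible, because every layered process obeys

$$\langle x_0Y\rangle\le(1+2\gamma/\Lambda)^{-(n+1)}\tag{6}$$

however much it dissipates (Appendix A).

Eq. (5) has three consequences. First, distance alone costs nothing: for every $n$, $\sigma^*\to\gamma\ell(m)$ as $\Lambda\to\infty$. Second, a single intermediary slows this convergence from $O(\Lambda^{-1})$ to order $\Lambda^{-1/2}$. Third, feedback among the relays can reduce the excess by at most a constant factor for bounded $u$, and by at most a factor $O(\ln^3u)$ for large $u$.

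To see where Eq. (3) comes from, let $M_k$ be the conditional mean of $x_0$ given $x_k,\dots,x_{n+1}$. Then $V_k=\langle(M_k-M_{k+1})^2\rangle$ measures what relay $k$ adds to the knowledge held downstream of it. Flips of the signal continually degrade the estimate $M_k$, and only jumps of relay $k$ can restore it. This leads to

$$4\gamma m^2\le\sigma_k+\sqrt{32\Lambda V_k\sigma_k}\qquad(1\le k\le n).\tag{7}$$

So a small $V_k$ makes $\sigma_k$ large. On the other hand, knowledge held in the relays raises the learning rate:

$$\sigma_0\ge\gamma\ell(m)+2\gamma\sum_{k=1}^nV_k.\tag{8}$$

Each relay must pay in one of these two ways. The bound on a current used to prove Eq. (7) is a variant of known trade-offs between current, activity and EP [14,15]. The new step is to apply it to the increments $M_k-M_{k+1}$, whose variances add.

The two-state signal is not essential. Let the signal be any irreducible finite chain with rates $W$, stationary law $\pi$ and finite EP rate $\sigma_W$. Require that, given $x_0=s$, a finite-valued output have a prescribed strictly positive law $q_s$, where the $q_s$ are not all equal. Appendix E shows that for sufficiently small $n/\sqrt\Lambda$, for layered processes and cascades alike,

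$$\sigma^*=\sigma_W+\sum_{s\ne s'}\pi_sW(s\to s')\,D(q_s\|q_{s'})+\Theta\big(n/\sqrt\Lambda\big).\tag{9}$$

Here $D$ is relative entropy, and the constants depend only on $W$ and $q$.

***Relays that release no heat.—*** A relay with zero EF cannot work by copying. In an irreducible cascade, the decomposition of [1] bounds the EF of relay $k$ from below by a flux-weighted sum of relative entropies. These compare the conditional laws of $x_k$ given adjacent states of $\omega_{k-1}$. Zero EF therefore forces $x_k$ to be independent of the entire upstream state.

The signal must instead be carried by which transitions are possible. Barato, Hartich and Seifert [16] observed that the trajectory of a single equilibrium sensor can carry information in this way. The East model [17] is a one-way chain with constraints of this kind, but its relaxation is glassy. Eq. (4) requires a one-way chain in which influence crosses $n$ links in a diffusive time.

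The following construction achieves this. Like catalytic computation [18], it makes use of memory that is full of random content. Fix a finite set $H$ of **hands**, an integer $R\ge1$ and a rate $\lambda$, and put $A_k=\{1,\dots,R+k|H|\}$. A **wire** of length $L$ consists of $L$ relays. The state of relay $k$ is a bijection

$$\rho_k:\ H\sqcup A_{k-1}\to A_k .$$

In words, relay $k$ owns a deck of cards $A_k$. It holds one card in each hand and keeps the others in slots, which are labeled by the cards of relay $k-1$. There are two kinds of transition.

- For $k\ge2$ and each hand $h$, relay $k$ swaps the card in hand $h$ with the card in slot $\rho_{k-1}(h)$, at rate $\lambda$.
- The state of the subsystem preceding the wire, called its **input**, determines which hands are **open**. For each open hand $h$ and each slot $c\in A_0$, relay $1$ swaps the cards in $h$ and $c$, at rate $\lambda/R$.

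Each relay looks only at its predecessor, and its total jump rate is at most $|H|\lambda$. All rates are symmetric, so there is no EF.

Now change variables by setting

$$\Pi(c)=\rho_L\circ\cdots\circ\rho_1(c),\qquad \Pi(k,h)=\rho_L\circ\cdots\circ\rho_k(h),\tag{10}$$

for $c\in A_0$, $1\le k\le L$ and $h\in H$. This places the $N=R+L|H|$ cards of the last relay on $N$ sites. The sites consist of a **reservoir** $A_0$ and, for each hand, a **leg** $(1,h),\dots,(L,h)$.

Appendix B shows that a jump of relay $k\ge2$ exchanges the cards at $(k-1,h)$ and $(k,h)$, and does nothing else. So $\Pi$ is an interchange process, and each card diffuses in both directions along the legs, although no relay affects its predecessor. The input decides which legs are connected to the reservoir. The card at the tip of leg $h$ is $\rho_L(h)$, which the next subsystem can see.

To obtain Eq. (4), use hands $+$ and $-$, and open hand $s$ when $x_0=s$. The observer waits for card $1$ to appear and relaxes toward the sign of the hand that holds it. It is wrong when the card is trapped in the closed leg, which has probability $n/N$. It is also wrong while it waits for the card, which takes a time of order $nN/\Lambda$. These errors balance at $N\approx\sqrt{\Lambda/\gamma}$.

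***Example.—*** Take $m=1/2$, $n=100$ and $\Lambda/\gamma=10^{10}$, so that $u=10^{-3}$. An ideal direct observer produces $\ell(1/2)\approx0.5493$ nats per flip of the signal. With one hundred relays, Eqs. (3) and (4) give

$$0.5495\le\sigma^*/\gamma\le0.5617 .$$

In the cascade that achieves the upper value, the communities $\omega_0,\dots,\omega_{100}$ are all in equilibrium. Their local EP rates vanish, and so does every term in the nested bound of [1] except the one for the last link. Nevertheless, by Eq. (7), every relay has a strictly positive counterfactual EP rate $\sigma_k$. The cost of the whole length of the chain is released as heat by the observer.

***Discussion.—*** The constants in Eqs. (3) and (4) do not match, and it remains open whether any logarithmic factor is needed in Eq. (5). Also, $\Lambda$ limits how often a subsystem jumps, but not how large it is. The relays used for Eq. (4) hold $O(N\ln N)$ bits each. Whether relays with a bounded number of states can achieve the same scaling is an open question.

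## Appendix A: Proof of Eqs. (3) and (6)

For a function $F$ of the joint state, define the windowed derivative

$$d^k\langle F\rangle=\sum_{x\ne x'}p_xK_k(x\to x')\,[F(x')-F(x)].$$

Stationarity gives $\sum_kd^k\langle F\rangle=0$. Set $M_k=0$ on configurations of probability zero. For $1\le k\le n+1$,

$$m\le\langle x_0Y\rangle=\langle M_kY\rangle\le\langle|M_k|\rangle.\tag{A1}$$

In proving Eq. (3) we may assume $\sigma<\infty$.

*Proof of Eq. (8).* Given $z=(x_1,\dots,x_{n+1})$, the signal equals $\pm1$ with probability $(1\pm M_1(z))/2$. So Eq. (1) gives $\sigma_0=\gamma\langle\ell(M_1)\rangle$.

Since $M_{k+1}$ is the conditional mean of $M_k$ given $x_{k+1},\dots,x_{n+1}$,

$$V:=\sum_{k=1}^nV_k=\langle M_1^2\rangle-\langle M_{n+1}^2\rangle\le1 .$$

The series $\ell(t)=2\sum_{j\ge1}t^{2j}/(2j-1)$ shows that both $\ell(t)$ and $\ell(t)-2t^2$ are even and convex. Jensen's inequality and Eq. (A1) now give

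$$\langle\ell(M_1)\rangle\ge\langle\ell(M_{n+1})\rangle+2V\ge\ell(m)+2V .$$

*Proof of Eq. (7).* Let $F_k=(x_0-M_k)^2$, which lies in $[0,4]$. Flips of the signal contribute

$$d^0\langle F_k\rangle=4\gamma\langle x_0M_k\rangle=4\gamma\langle M_k^2\rangle\ge4\gamma m^2 .$$

Jumps of subsystems $1,\dots,k-1$ do not change $F_k$. A jump of a subsystem $j>k$ that takes $M_k$ to $M_k'$ changes $F_k$ by

$$(M_k'-M_k)^2-2(x_0-M_k)(M_k'-M_k).$$

The rate of this jump depends only on $x_k,\dots,x_{n+1}$, so the second term averages to zero. Hence $d^j\langle F_k\rangle\ge0$, and stationarity gives $-d^k\langle F_k\rangle\ge4\gamma m^2$.

Put $G=F_k-F_{k+1}$, so that $|G|\le4|M_k-M_{k+1}|$. A jump of relay $k$ leaves $F_{k+1}$ unchanged. Across such a jump $G$ therefore changes exactly as $F_k$ does, and by at most $4$. In the notation of Eq. (1),

$$4\gamma m^2\le\sum_{\{x,x'\}}|a-a'|\,|G(x')-G(x)|.\tag{A2}$$

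Let $e=(a-a')\ln(a/a')$ and $t=|\sqrt a-\sqrt{a'}|$. The elementary inequality $e\ge4t^2$ implies

$$|a-a'|=t^2+2t\sqrt{\min(a,a')}\le \frac e4+\sqrt{e\min(a,a')} .$$

The first term contributes at most $\sigma_k$ to Eq. (A2). For the second, apply the Cauchy–Schwarz inequality together with

$$\sum_{\{x,x'\}}\min(a,a')\,[G(x')-G(x)]^2\le2\sum_{\{x,x'\}}\big[aG(x)^2+a'G(x')^2\big]\le2\Lambda\langle G^2\rangle\le32\Lambda V_k .$$

This proves Eq. (7).

*Proof of Eq. (3).* Let $S=\sum_{k=1}^n\sigma_k$ and $\Delta=\sigma-\gamma\ell(m)$. Summing Eq. (7) over $k$ and using Cauchy–Schwarz gives

$$4n\gamma m^2\le S+\sqrt{32\Lambda VS}.\tag{A3}$$

By Eq. (8), $\Delta\ge S+2\gamma V\ge\sqrt{8\gamma VS}$. So the right side of Eq. (A3) is at most $\Delta(1+2\sqrt{\Lambda/\gamma})\le3\Delta\sqrt{\Lambda/\gamma}$. Hence $\Delta\ge\gamma m^2u$.

Next suppose that $\Delta<\gamma m^4u^2/3$. We have $S\le\Delta$ and $V\le1$, and the hypothesis $\Lambda\ge n\gamma$ means $u^2\le n$. The right side of Eq. (A3) is then less than $(1/3+\sqrt{32/3})\,n\gamma m^2<4n\gamma m^2$, a contradiction. ∎

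*Proof of Eq. (6).* Put $M_0=x_0$. Fix $1\le k\le n+1$, and let $g=\operatorname{sgn}M_k$ and $F=x_0g$. Then $d^0\langle F\rangle=-2\gamma\langle|M_k|\rangle$.

For $j>k$ we may replace $x_0$ by $M_k$ in $d^j\langle F\rangle$. Since $M_k(g'-g)\le0$ for any new value $g'$, this gives $d^j\langle F\rangle\le0$.

The generator of subsystem $k$ equals $\Lambda(P-1)$ for a stochastic matrix $P$. The function $Pg$ depends only on $x_{k-1},\dots,x_{n+1}$, and $|Pg|\le1$. Thus $d^k\langle F\rangle\le\Lambda\langle|M_{k-1}|\rangle-\Lambda\langle|M_k|\rangle$.

Stationarity now yields $(\Lambda+2\gamma)\langle|M_k|\rangle\le\Lambda\langle|M_{k-1}|\rangle$. Iterate this and use $\langle x_0Y\rangle\le\langle|M_{n+1}|\rangle$. ∎

## Appendix B: Properties of wires

**Lemma 1.** *Attach a wire to an input that belongs to an irreducible community. Suppose that each hand is open in some state of the input.*

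*(a) The community and the wire together are irreducible. In the stationary state, the relays are uniformly distributed and are independent of each other and of the community. Their EF is zero.*

*(b) The map $\Pi$ of Eq. (10) is a bijection from sites to $A_L$. A swap by relay $k\ge2$ in hand $h$ exchanges the values of $\Pi$ at $(k-1,h)$ and $(k,h)$. A swap by relay $1$ between hand $h$ and slot $c$ exchanges the values at $c$ and $(1,h)$. No other values change.*

*(c) Suppose that only hand $h$ is kept open, and that a given card starts in the reservoir or in leg $h$. Let a clock ring at rate $\kappa$ while that card is at $(L,h)$. The mean time to the first ring is at most $N(L/\lambda+1/\kappa)$.*

*Proof.* (a) Use induction on $k$. While relay $k$ stays put, the subsystems before it can reach any joint state. So relay $k$ can carry out any sequence of transpositions of a hand with a slot. These generate all permutations of its positions, which proves irreducibility.

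Each swap is undone by the same swap, at the same rate. Hence for each state of the input, the joint rate matrix of the relays is symmetric. It follows that the EF vanishes, and that the product of the community's stationary law with the uniform law is stationary.

(b) Define $\Pi_k$ by Eq. (10) for the wire truncated after relay $k$, with $\Pi_0$ the identity on $A_0$. Then $\Pi_k(k,h)=\rho_k(h)$, and $\Pi_k=\rho_k\circ\Pi_{k-1}$ on all earlier sites. By induction, $\Pi_k$ is a bijection onto $A_k$.

For $k\ge2$, the swap exchanges $\rho_k(h)=\Pi_k(k,h)$ with $\rho_k(\rho_{k-1}(h))=\Pi_k(k-1,h)$. For $k=1$ it exchanges $\Pi_1(1,h)$ with $\Pi_1(c)$. In both cases the other values of $\Pi_k$ are unchanged.

On the domain of $\Pi_k$ we have $\Pi=\rho_L\circ\cdots\circ\rho_{k+1}\circ\Pi_k$, so $\Pi$ undergoes the same exchange. At the remaining sites $\Pi$ does not involve $\rho_k$.

(c) Give the card level $0$ in the reservoir and level $j$ at $(j,h)$. By (b), the level is a birth–death chain. The rate from $0$ to $1$ is $\lambda/R$, and all other rates between adjacent levels are $\lambda$.

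Let $t_j$ be the mean passage time from $j$ to $j+1$, counting the ring as a passage from $L$ to $L+1$. First-step analysis gives

$$\lambda t_0=R,\qquad\lambda t_j=1+\lambda t_{j-1}\quad(0<j<L),\qquad\kappa t_L=1+\lambda t_{L-1}.$$

So $t_j=(R+j)/\lambda$ for $j<L$, and $t_L=(R+L)/\kappa$. Sum these and use $R+L\le N$. ∎

## Appendix C: Proof of Eq. (4)

Put $\xi=\sqrt{\Lambda/\gamma}$, $N=\lceil\xi/2\rceil$ and $\lambda=\Lambda/2$. Since $u<1/10$, we have $\xi>10n$, and so $R=N-2n\ge1$. Use a wire of length $n$ with hands $\pm$, where hand $s$ is open exactly when $x_0=s$.

The observer has two states, $Y=\pm1$. While $\rho_n(s)=1$, it is redrawn at rate $\lambda$ from the law with mean $\mu s$, where $\mu=m/(1-10u)<1$. That is, it jumps to $y$ at rate $\lambda(1+\mu sy)/2$. When card $1$ is in neither hand, the observer does not move. This is a cascade that obeys the rate bound, and it is irreducible by the argument of Lemma 1(a).

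Let $Z$ be the sign $s$ used in the most recent redraw. Given the history of the signal, the relays and the redraw times, $Y$ has mean $\mu Z$. Hence the accuracy is $\mu(1-2\epsilon)$, where $\epsilon=\Pr(Z\ne x_0)$.

*Accuracy.* Call an interval between consecutive flips of the signal a sojourn. Card $1$ is either in the closed leg throughout a sojourn, or outside it throughout. By Lemma 1(a,b), the first case occupies a fraction $n/N$ of the time.

In the second case, $Z=x_0$ from the first redraw to the end of the sojourn. By Lemma 1(c), the part of the sojourn before that redraw has mean length at most $N(n+1)/\lambda\le4nN/\Lambda$. Sojourns begin at rate $\gamma$, so

$$\epsilon\le\frac nN+\frac{4\gamma nN}\Lambda=u\Big(\frac\xi N+\frac{4N}\xi\Big)\le5u,$$

where the last step uses $1/2\le N/\xi\le3/5$. The accuracy is therefore at least $m$.

*EP.* Only the observer has nonzero EF. A redraw with sign $s$ that takes $y$ to $y'$ contributes $s(y'-y)\operatorname{artanh}\mu$. Given the previous value of $Z$, the mean contribution is $\mu(1-sZ)\operatorname{artanh}\mu$. This equals $\ell(\mu)$ if the redraw changes $Z$, and zero otherwise. So $\sigma$ is $\ell(\mu)$ times the mean rate at which $Z$ changes.

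Between a change of $Z$ to $-s$ and the next change to $s$, the card must enter leg $s$. It can do so only when $x_0=s$. Thus any time interval with $j$ changes of $Z$ contains at least $j-2$ flips of the signal. So $Z$ changes at mean rate at most $\gamma$, and $\sigma\le\gamma\ell(\mu)$. ∎

## Appendix D: Proof of Eq. (5)

The lower bound follows from Eq. (3). Let $u_0=(1-m)/20$. For $u\le u_0$ the upper bound follows from Eq. (4), because $\ell$ is Lipschitz on $[m,2m/(1+m)]$. So assume $u>u_0$.

The chain will be divided into stages. Each stage consists of relays followed by one **repeater**, a subsystem whose state has a sign.

*One stage.* Fix integers $L\ge b\ge2$, and put $\lambda=\Lambda/2$, $\kappa=\lambda/L$ and $\delta=2^{-b}$. Let $U=\pm1$ be the sign of the subsystem preceding the stage, and let $f$ be its mean flip rate.

Take two one-handed wires of length $L$, labeled $\pm$, each with $R=L$ and hence $N=2L$. Wire $s$ is open exactly when $U=s$. The $k$th relays of the two wires are combined into one subsystem.

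The repeater has $2b$ states $(s,j)$, with sign $s=\pm$ and $1\le j\le b$, arranged in a ring. The forward edge out of $(s,j)$ leads to $(s,j+1)$ if $j<b$, and to $(-s,1)$ if $j=b$. That edge is enabled while the last relay of wire $-s$ holds card $j$. An enabled edge has forward rate $\kappa$ and backward rate $\kappa\delta$. A disabled edge has rate zero in both directions.

The rate bound holds, and the cascade is irreducible as before. By Lemma 1(a), applied twice, the wires are uniform and are independent of each other and of $U$.

Call a sojourn of $U$ *bad* if cards $1,\dots,b$ of the closed wire all lie in its leg, and *good* otherwise. Bad sojourns occupy a fraction

$$\prod_{i=0}^{b-1}\frac{L-i}{2L-i}\le\delta$$

of the time. In a good sojourn with $U=s$, one of these cards stays in the reservoir of wire $-s$. So the forward edge out of some state $(s,j)$ is disabled throughout that sojourn.

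Call a jump of the repeater a *fault* if it is backward or if it occurs in a bad sojourn. Any jump requires one of the cards $1,\dots,b$ to be at the tip of one of the wires. This has probability at most $b/L$, and conditional probability at most $3b/(2L)$ given that the current sojourn is bad. So the mean rate of faults satisfies

$$\phi\le\kappa\delta\frac bL+\kappa\delta\frac{3b}{2L}\le\frac{2b\delta\Lambda}{L^2}.\tag{D1}$$

Next consider a time interval without faults. Between two consecutive changes of sign, the repeater crosses all $b$ forward edges out of the states of some sign $s$. This cannot happen within a single sojourn with $U=s$, so $U=-s$ at some moment in between. Hence $j$ changes of sign in the interval require at least $j-2$ flips of $U$. Each fault starts one new such interval and may itself change the sign. The mean flip rate $f'$ of the repeater's sign therefore obeys

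$$f'\le f+3\phi.\tag{D2}$$

The stationary net current is the same on all $2b$ edges of the ring. Two of these edges change the sign, so the current is at most $f'/2$. The EF of the stage is therefore at most

$$bf'\ln(1/\delta)\le b^2f'.\tag{D3}$$

To bound the error, cut time at the flips of $U$ and at the faults. In a piece that lies in a good sojourn with $U=s$, the repeater moves only forward, and one edge is disabled. So it visits each of the $b$ states of sign $-s$ at most once. The forward edges out of those states are controlled by the open wire. By Lemma 1(c) and the strong Markov property, each such visit within the piece has mean length at most $2L(L/\lambda+1/\kappa)=8L^2/\Lambda$. Thus

$$\Pr(\text{sign}\ne U)\le\delta+(f+\phi)\,\frac{8bL^2}\Lambda.\tag{D4}$$

*Joining the stages.* Let $\eta=(1-m)/2$, and choose

$$b=\lceil C_1\ln(2+u)\rceil,\qquad J=\lceil192\,bu^2/\eta\rceil .$$

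Since $u>u_0$, we have $J\le C_2bu^2$ for a constant $C_2$ that depends only on $m$. We can therefore take $C_1$, depending only on $m$, so large that for all $u>u_0$,

$$b\ge2,\qquad J\delta\le\eta/2,\qquad24\,b\,\delta J^3\le u^2.\tag{D5}$$

If $C$ is large enough, the hypothesis of Eq. (5) gives $2Jb\le2C_2b^2n^2\gamma/\Lambda\le n$.

Split subsystems $1,\dots,n+1$ into $J$ consecutive stages whose sizes differ by at most one. The last repeater is the observer, and its sign is $Y$. The number of relays in each stage satisfies

$$b\le\frac n{2J}\le L\le\frac{2n}J .$$

By Eqs. (D1) and (D5), $\phi\le8\gamma b\delta J^2/u^2\le\gamma/(3J)$ in each stage. Starting from $f=\gamma$, Eq. (D2) shows that every sign flips at mean rate at most $2\gamma$. Summing Eq. (D4) over the stages gives

$$\Pr(Y\ne x_0)\le J\delta+96\,bu^2/J\le\eta,$$

so the accuracy is at least $m$. Summing Eq. (D3) gives $\sigma\le2\gamma Jb^2\le2C_2\gamma u^2b^3$, as required. ∎

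## Appendix E: Proof of Eq. (9)

In this appendix $u=n/\sqrt\Lambda$ is small, and $c,C>0$ depend only on $W$ and $q$. Write $\sigma_\infty$ for the sum of the first two terms in Eq. (9).

*Lower bound.* Let $\theta_k$ be the conditional law of $x_0$ given $x_k,\dots,x_{n+1}$, and let $\theta_Y$ be its conditional law given $Y$. Use the norm $\|\theta\|^2=\sum_s\theta(s)^2/\pi_s$, and put $V_k=\langle\|\theta_k-\theta_{k+1}\|^2\rangle$ and $V=\sum_{k=1}^nV_k$.

Let $\Sigma(\theta)$ be the EP rate of $W$ at the distribution $\theta$. Then $\sigma_0=\langle\Sigma(\theta_1)\rangle$ and $\sigma_\infty=\langle\Sigma(\theta_Y)\rangle$. The function $\Sigma$ is convex. At an interior point, its second derivative in the direction $v$ is

$$\sum_{s\ne s'}\theta(s)W(s\to s')\Big[\frac{v(s)}{\theta(s)}-\frac{v(s')}{\theta(s')}\Big]^2 .$$

By irreducibility this is positive for every $v\ne0$ with $\sum_sv(s)=0$. Each of the finitely many values of $\theta_Y$ is interior. So $\Sigma$ exceeds its tangent plane at $\theta_Y$ by at least $c\|\theta-\theta_Y\|^2$ near $\theta_Y$. By convexity, the same holds on the whole simplex with a smaller $c$. Averaging gives

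$$\sigma_0\ge\sigma_\infty+c\langle\|\theta_1-\theta_Y\|^2\rangle\ge\sigma_\infty+cV .$$

Now take $F_k=\|\theta_k\|^2-2\theta_k(x_0)/\pi_{x_0}$. Then

$$d^0\langle F_k\rangle=\Big\langle\sum_{s\ne s'}\pi_sW(s\to s')\Big[\frac{\theta_k(s)}{\pi_s}-\frac{\theta_k(s')}{\pi_{s'}}\Big]^2\Big\rangle .$$

By Jensen's inequality, this is at least the same expression with $\theta_Y$ in place of $\theta_k$. That is a positive constant, because the $q_s$ are not all equal.

A jump of a subsystem $j>k$ changes $F_k$ by $\|\theta_k'-\theta_k\|^2\ge0$ in conditional mean. Also, $|F_k|\le C$ and $|F_k-F_{k+1}|\le C\|\theta_k-\theta_{k+1}\|$. The argument of Appendix A now gives $cn\le S+\sqrt{\Lambda VS}$, where $S=\sum_{k=1}^n\sigma_k$. Since $\sigma-\sigma_\infty\ge S+cV$, it follows that $\sigma-\sigma_\infty\ge cu$.

*Upper bound.* Use a wire of length $n$ with one hand for each signal state, open when the signal is in that state. Take $\lambda=\Lambda/|H|$ and $N=\lceil\sqrt\Lambda\rceil$. While $\rho_n(s)=1$, redraw $Y$ at rate $\lambda$ from a law $w_s$.

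Define $Z$ as in Appendix C. The same argument gives $\Pr(Z\ne x_0)=O(u)$. So the stochastic matrix $T_{sz}=\Pr(Z=z\mid x_0=s)$, which does not depend on $w$, equals $1+O(u)$. Choose $w=T^{-1}q=q+O(u)$. For small $u$, each $w_s$ is a strictly positive probability distribution, and $Y$ has exactly the required conditional laws.

A redraw that changes $Z$ from $z$ to $s$ has mean EF equal to $D(w_z\|w_s)$, plus the entropy of $w_z$, minus the entropy of $w_s$. Other redraws have mean EF zero. The entropies cancel in the stationary state, so

$$\sigma=\sigma_W+\sum_{z\ne s}\nu_{zs}D(w_z\|w_s),$$

where $\nu_{zs}$ is the mean rate of changes of $Z$ from $z$ to $s$.

By Lemma 1(a,b), a sojourn starts with card $1$ in a closed leg with probability $O(n/N)$. Otherwise, by Lemma 1(c), it ends before its first redraw with probability $O(nN/\Lambda)$. So sojourns without a redraw occur at rate $O(u)$.

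A change of $Z$ from $z$ to $s$ can occur in two ways. It may occur in a sojourn in which the card is trapped, or in the sojourn after one in which the card was trapped or no redraw took place. Each sojourn contains at most one change, so these changes have total rate $O(u)$. Every other such change occurs in a sojourn at $s$ that directly follows a sojourn at $z$. Hence $\nu_{zs}\le\pi_zW(z\to s)+O(u)$, and $\sigma\le\sigma_\infty+O(u)$. ∎
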